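# The optimal timing of artificial supply shortages in on-demand mobility

Claude

*Autonomous unpublished manuscript*

**Ride-hailing drivers can raise fares by going offline together. How much they can gain by timing these shortages, and which rhythm serves them best, has remained open. Here we solve this problem for the mean-field fleet model of Schröder, Storch, Marszal and Timme when offline time is costly. We assume a fixed round-trip time $T$, a fare set by the current number of idle drivers, customers who leave if they decline the fare, and enough drivers that no surge arises by itself. For arbitrary continuous fare and demand curves in the surge range, we bound the collective payoff of every time-dependent strategy and construct a strategy that attains the bound. It is either no surge, a permanent surge, or a periodic train of surges whose duration $d$ and gap $g$ satisfy $d,g<T$ and $d^2+g^2\ge T^2$. Equality holds for a flat surge fee. The timescale of optimal shortages thus follows from the circulation of the fleet. We also obtain the exact optimum under an average offline budget per ride, and extend the upper bound to finite fleets and random trip durations.**

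## Introduction

A pricing algorithm that reacts to visible supply can be steered by those who provide the supply. Schröder et al. [1] traced the repeated surges in ride-hailing fares at Reagan National Airport (DCA) to this mechanism. For a fleet circulating through one location, they computed the best *steady* number of offline drivers. They then reproduced repeated surges with a strategy in which each driver stays offline for at most 20 minutes per ride. This rule sets the surge duration by hand. Their analysis does not say whether drivers with limited offline time could do better, or whether the best strategy oscillates at all.

Later work examined when collusion pays and how platforms can respond [2,3]. The closest dynamical result is due to Yu, Ma and Wierman [4]. They showed that threshold strategies can form Nash equilibria with price cycles in a market with an exogenous inflow of drivers. There, the period is determined by the chosen thresholds and by the speed at which the platform may change prices. To our knowledge, the optimum over all time-dependent strategies of a circulating fleet has not been determined.

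Here we find this optimum. Each surge turns customers away and leaves additional drivers waiting. These drivers must also be hidden during any surge in the next $T$ minutes, so surge times repel each other over a range $T$. We prove a sharp inequality showing that this repulsion favors equal, evenly spaced surges.

Periodic minimizers are known for other one-dimensional repulsive systems [5,6]. The nearest precedent for our inequality is a lemma of Antoniuk, Dudek and Ruciński [7, Lemma 2.2]. It bounds the number of monochromatic edges in two-colorings of a power of a path, with asymptotic constant $\sqrt2-1$. Our inequality covers every density and every continuous nonincreasing function of the local occupancy. General pricing rules require this nonlinear form.

## Results

Following [1], $N$ drivers serve one location and return a time $T$ after each departure. When $n$ drivers are idle and online, the fare is $p(n)$ and customers book rides at rate $\lambda(n)\in[0,\lambda_0]$. Customers who decline the fare leave.

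Above a threshold $\theta>0$, the fare and booking rate take their base values $p_0$ and $\lambda_0$. In the *surge range* $0\le n\le\theta$, they are arbitrary continuous functions, and a jump at $\theta$ is allowed. We consider the off-peak situation

$$n_0:=N-\lambda_0T>\theta ,$$

in which there is no surge if everyone stays online.

We write the additional revenue and the lost demand as

$$G(n)=p(n)\lambda(n)-p_0\lambda_0,\qquad \ell(n)=\lambda_0-\lambda(n).$$

Every driver is busy, idle and online, or offline. The number of offline drivers is therefore

$$N_{\rm off}(t)=n_0-n(t)+\int_{t-T}^{t}\ell(n(s))\,ds . \tag{1}$$

A *strategy* is any measurable function $n(t)\ge0$, $t\ge0$, with $N_{\rm off}(t)\ge0$. There is no surge before time zero.

Each minute that a driver spends offline has a cost $\kappa\ge0$, for example from the risk of a sanction. The collective payoff is

$$W=\limsup_{H\to\infty}\frac1H\int_0^H\big[G(n(t))-\kappa N_{\rm off}(t)\big]\,dt . \tag{2}$$

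Consider a moment of surge that is followed by $m$ minutes of surge within the next round trip. Each customer lost at that moment adds $m$ minutes of offline time. The best net return of such a moment is

$$\Phi(m)=\max_{0\le n\le\theta}\big[G(n)-\kappa(n_0-n)-\kappa\,\ell(n)\,m\big],\qquad m\ge0. \tag{3}$$

This function is convex, nonincreasing and Lipschitz. Let $n^*(m)$ denote the smallest maximizer in (3).

**Theorem 1 (optimal payoff).** *The maximum of $W$ over all strategies is*

$$h=\max_{0\le c\le d\le T}\ \frac{c\,\Phi(c)+\int_c^d\Phi(y)\,dy}{T+d-c}. \tag{4}$$

*For a maximizer $(c,d)$, it is attained by a train of surges of duration $d$, separated by gaps of length $g=T-c$. At time $s$ into each surge, the drivers set $n=n^*(\max\{d-s,c\})$. During the gaps everyone is online.*

If demand decreases strictly with the fare, the fare is nondecreasing during each surge. It ends with a plateau of length $c$ and then drops to its base value.

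Equation (4) distinguishes three regimes:

- If $h=0$, it is optimal to stay online.
- If $h=\Phi(T)>0$, a permanent surge is optimal, as in the steady-state analysis of [1].
- If $h>\max\{0,\Phi(T)\}$, every steady strategy is strictly suboptimal. We call this the *periodic regime*.

**Theorem 2 (timescale).** *In the periodic regime, every maximizer of (4) satisfies*

$$0<d<T,\qquad 0<g<T,\qquad d^2+g^2\ge T^2 . \tag{5}$$

*In particular, the period $L=d+g$ lies strictly between $T$ and $2T$. For a flat surge fee, meaning that $p$ and $\lambda$ are constant on $[0,\theta]$,*

$$d^2+g^2=T^2\qquad\text{and}\qquad T<L\le\sqrt2\,T .$$

*Moreover, suppose that some surge level raises revenue and that every such level loses some demand. Then withholding is profitable exactly when*

$$\kappa<\kappa^*:=\max_{0\le n\le\theta}\frac{G(n)}{n_0-n},$$

*and the periodic regime contains an interval of costs immediately below $\kappa^*$.*

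The constraints (5) contain neither the fleet size, the fare, the demand elasticity nor the offline cost. These parameters determine whether the periodic regime occurs and select a point within the constraints.

The optimal rhythm is also essentially the only one. Irregular or rapidly alternating schedules cannot match it.

**Theorem 3 (uniqueness of the rhythm).** *In the periodic regime, suppose that (4) has a unique maximizer. This holds, for example, if $\Phi$ is differentiable and $-m\Phi'(m)$ is strictly increasing on $[0,T]$. Let the average payoff of a strategy on $[0,H]$ tend to $h$ along a sequence $H\to\infty$.*

*Then, for every integer $J\ge1$ and every $\delta>0$, all but $o(H)$ of $[0,H]$ is covered by disjoint intervals of length $JL+o(1)$ with the following property. On each interval, the surge times differ from those of a shifted optimal train by a set of measure at most $\delta$.*

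The same analysis gives a sharp lower bound on the effort needed to produce surges. Holding the market at a single surge level $n$ for a fraction $\rho\in(0,1)$ of the time, with no surge otherwise, requires a time average

$$\langle N_{\rm off}\rangle\ \ge\ (n_0-n)\rho+\ell(n)\,T\left[\sqrt{\rho^2+(1-\rho)^2}-(1-\rho)\right]. \tag{6}$$

Equality holds for the train with $d/L=\rho$ and $d^2+g^2=T^2$. For comparison, the bracket would be $\rho$ for very slow alternation and $\rho^2$ for very fast alternation.

Schröder et al. limit offline time instead of pricing it. Their rule implies an *average budget* of $\tau$ offline minutes per ride,

$$\liminf_{H\to\infty}\frac1H\int_0^H\big[\tau\lambda(n(t))-N_{\rm off}(t)\big]dt\ge0 .$$

Their simulations also have random requests and trip durations. The next result covers these features.

**Theorem 4 (budgets and fluctuations).**

*(a) Under an average budget $\tau>0$, the largest long-run additional revenue is*

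$$\inf_{\kappa\ge0}\big[h_\tau(\kappa)+\kappa\tau\lambda_0\big], \tag{7}$$

*where $h_\tau(\kappa)$ is (4) with $\Phi(m)$ replaced by $\Phi(m+\tau)$.*

*(b) Let round-trip times $t_s$ be independent, identically distributed, positive and bounded, with mean $T$. Write $h[r]$ for (4) with $T$ replaced by $r$ and $\Phi$ unchanged. In the mean-field model, $W\le \mathbb E\,h[t_s]$. With $N$ individual drivers and Poisson requests, the long-run expected payoff of every non-anticipating strategy is at most*

$$\mathbb E\,h[t_s]+\frac\kappa2\sqrt{\lambda_0T}. \tag{8}$$

*(c) For a fixed round-trip time, scale the finite market to $kN$ drivers, fare $p(n/k)$ and booking rate $k\lambda(n/k)$. Its optimal expected payoff is $kh+o(k)$ as $k\to\infty$.*

We now apply these results to the DCA parameters of [1], with $N=160$ and $T=30$ minutes (see Methods). Drivers earn 12 USD per hour if they always stay online, and 14.39 USD per hour with unlimited offline time. With $\tau=20$ minutes, the best possible earnings are as follows.

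| Strategies and model | USD per driver and hour |
|---|---|
| Steady strategies, mean field | 12 |
| All strategies within the average budget, mean field, fixed round trip | 13.136 (rounded) |
| At most one offline spell of at most 20 minutes per ride, mean field, fixed round trip | between 13.09 and 13.14 |
| Average budget, mean field, round trips uniform on $[25,35]$ minutes | between 13.13 and 13.15 |
| Average budget, 160 individual drivers, Poisson requests, uniform round trips | below 13.25 |

At this budget, steady withholding gains nothing, so the entire mean-field gain comes from time dependence. The optimal train in the second row has $d\approx22.1$ minutes and $L\approx42.7$ minutes.

## Discussion

In summary, we determined how far drivers can improve on steady withholding in the mean-field model of [1]. Repeated surges can be strictly optimal even though demand is constant, prices respond instantly and no timer is imposed on the drivers. The round-trip time then fixes the period to within a factor of two.

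This matters for deterrence. With the DCA parameters, a cost of about 4.62 USD per offline hour makes every steady shortage unprofitable. Periodic shortages remain profitable up to about 5.53 USD per hour. A sanction calibrated on steady states can therefore turn a permanent surge into repeated surges without ending the manipulation.

The bounds also separate two sources of profit. The simulation in [1] reports 13.64 USD per hour under the 20-minute rule. Unlike the mean-field calculation there, it lets customers keep checking the fare for ten minutes. The last row of the table shows that no strategy reaches this figure in long-run expectation if customers leave at once. Customer waiting thus appears to contribute substantially to the simulated gain, in line with the known advantage of cyclic prices for patient customers [8]. Our theorems do not cover waiting customers.

Several other limits apply. We optimize the collective payoff and do not claim that the optimum is a Nash equilibrium. We exclude pricing rules with memory, and for random round trips we obtain bounds rather than the exact optimizer. The preference for the optimal period can also be weak: with the DCA parameters, very fast alternation earns about 13.12 USD per hour.

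The observed surges at DCA last about 20 minutes and recur every 30 to 40 minutes [1]. This is the predicted scale, although somewhat faster than the calibrated optimum. Comparing locations with different round-trip times would test whether fleet circulation sets the rhythm in practice.

## Methods

**Parameters.** We measure time in minutes and money in USD. As in [1], we take $N=160$, $\lambda_0=2$, $T=30$ and $\theta=60$, so $n_0=100$. With $x=1-n/60$, the linear fare and demand curves of [1] give

$$p=16+20x,\qquad \ell=\frac{20x}{19},\qquad G=\frac{440x-400x^2}{19}.$$

An average additional revenue $\langle G\rangle$ corresponds to $12+\frac38\langle G\rangle$ USD per driver and hour. Put $z(m)=22-\kappa(57+m)$, which is positive in all cases used below. The maximizer in (3) is $x=z/40$, and

$$\Phi(m)=\frac{z(m)^2}{76}-40\kappa .$$

**Evaluating the optimum.** For a trial value $\bar h$, define

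$$F(c,d)=c\,\Phi(c)+\int_c^d\Phi(y)\,dy-\bar h\,(T+d-c). \tag{9}$$

Then $h\le\bar h$ exactly when $F\le0$ for all $0\le c\le d\le T$. In our parameter range, $-m\Phi'(m)$ is strictly increasing, also after the shift by $\tau$. An interior maximum of $F$ is therefore given by $\Phi(d)=\bar h=-c\Phi'(c)$.

**Cost thresholds.** The equations $\Phi(0)=0$ and $\Phi(T)=0$ give $\kappa\approx0.0922$ and $\kappa\approx0.0770$. These are the hourly values 5.53 and 4.62 quoted above.

**Upper bounds for the 20-minute budget.** A steady surge with $x>0$ needs $N_{\rm off}>40>20\lambda$ and violates the budget.

For general strategies we use $\kappa=0.069$ and the shifted function $\Phi(m+20)$.

- For $T=30$ and $\bar h=0.27$, the maximum of $F$ is about $-0.03$, at $(c,d)\approx(9.27,21.91)$.
- For $T=25$ and $\bar h=0.31$, it is about $-0.13$, at $(c,d)\approx(10.70,20.47)$.

Thus $\langle G\rangle\le0.27+40\kappa=3.03$ for fixed round trips. Since $h[r]$ is nonincreasing (Appendix S4), uniform round trips give $\langle G\rangle\le0.29+40\kappa=3.05$. The correction in (8) adds less than $0.27$.

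The optimal train exhausts the budget at $\kappa\approx0.0689$. There, $(c,d)\approx(9.4,22.1)$ and $\langle G\rangle\approx3.029$.

**Strategies for the lower bounds.** Both strategies use $x=0.38$, so $n=37.2$, $\ell=0.4$ and $G=5.76$.

For the rule of one spell per ride, take $d=20$ and $g=19.4$. There are $70.8$ rides per period, and $N_{\rm off}$ is nondecreasing from $67.04$ to $70.8$ during each surge. Assign one spell to each of the $70.8$ drivers who returned in the preceding period. Another $33.44$ drivers have waited longer and suffice for the $32$ rides during the surge, so first-come, first-served dispatch is respected. Hourly earnings exceed $13.09$.

For uniform round trips, take $d=22$ and $g=20$. The offline time per period is

$$62.8\,d+0.2\,\big[d^2+\mathbb E(t_s-g)^2\big]<1501 ,$$

while the budget allows $1504$. Hourly earnings exceed $13.13$.

---

# Appendix

Section S1 proves the inequality behind all our upper bounds. Section S2 derives the optimal strategy and its timescale. Section S3 proves uniqueness of the rhythm, and Section S4 treats budgets and fluctuations.

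## S1. A sharp inequality for sliding windows

**Lemma.** *Let $\Phi$ be any continuous nonincreasing function on $[0,T]$, and define $h$ by (4). Let $u:\mathbb R\to\{0,1\}$ be measurable and equal to $1$ outside $[0,H]$, and put $m(t)=\int_t^{t+T}u(s)\,ds$. Then*

$$\int_0^H u(t)\max\{\Phi(m(t)),h\}\,dt\le hH .$$

We call times with $u=1$ surge times and times with $u=0$ calm times.

*Proof.* Put $\Psi=(\Phi-h)_+$ and let $\Gamma=\int(1-u)\,dt$ be the total calm time. The claim is equivalent to

$$\int_0^Hu\,\Psi(m)\,dt\le h\Gamma .$$

*Step 1: a constraint on $\Psi$.* Taking $c=d=0$ and $c=d=T$ in (4) shows that $h\ge0$ and $\Psi(T)=0$. We claim that

$$\int_0^T\Psi(\max\{c,y\})\,dy\le h\,(T-c)\qquad(0\le c\le T). \tag{S1}$$

If $\Phi(c)\le h$, the left side vanishes. Otherwise, let $d\in(c,T]$ be the first point with $\Phi(d)=h$. The left side equals $c\Phi(c)+\int_c^d\Phi-hd$, which is at most $h(T-c)$ by (4).

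If $h=0$, then (S1) with $c=0$ gives $\Psi=0$ and the lemma follows. From now on, assume $h>0$.

*Step 2: a clock that runs only during surges.* Define

$$X(t)=\int_0^tu(s)\,ds,\qquad \sigma(y)=\max\{t:X(t)\le y\}.$$

The map $\sigma$ transports Lebesgue measure to $u(t)\,dt$. The accumulated calm time $C(y)=\sigma(y)-y$ is nondecreasing from $0$ to $\Gamma$. Put

$$f_a(y)=C(y+a)-C(y),\qquad\text{so that}\qquad\int_{\mathbb R}f_a(y)\,dy=a\Gamma . \tag{S2}$$

Thus $f_a(y)$ is the calm time that passes during the next $a$ minutes of surge.

The inequality $m(\sigma(y))\le a$ means $X(\sigma(y)+T)\le y+a$, or equivalently $\sigma(y)+T\le\sigma(y+a)$. Hence

$$m(\sigma(y))\le a\iff f_a(y)\ge T-a . \tag{S3}$$

*Step 3: concavity in the window length.* For $a,b\ge0$, let

$$K(a,b)=\int_{\mathbb R}\min\{f_a(y),b\}\,dy\le a\Gamma .$$

We show that $K$ is concave in $a$, using the submodularity argument familiar from the block entropy of stationary processes. For $\varepsilon>0$,

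$$f_{a+\varepsilon}(y)+f_{a+\varepsilon}(y+\varepsilon)=f_{a+2\varepsilon}(y)+f_a(y+\varepsilon).$$

Both terms on the left lie between the two terms on the right. Applying the concave function $\min\{\cdot,b\}$ and integrating gives

$$2K(a+\varepsilon,b)\ge K(a+2\varepsilon,b)+K(a,b).$$

By (S2), $K$ is Lipschitz in $a$, so it is concave. Since $K(0,b)=0$, the ratio $K(a,b)/a$ is nonincreasing in $a>0$.

*Step 4: telescoping.* Fix an integer $k\ge2$ and let $a_j=T(1-j/k)$ for $0\le j<k$. For $j\ge1$, put $w_j=\Psi(a_j)-\Psi(a_{j-1})\ge0$. The step functions

$$\Psi_k(m)=\sum_{j=1}^{k-1}w_j\mathbf 1_{\{m\le a_j\}}$$

lie below $\Psi$ and converge uniformly to it. Define

$$b_0=0,\qquad b_j=\frac1h\sum_{i=1}^jw_ia_i .$$

Then $hb_j=\int_0^T\Psi_k(\max\{a_j,y\})\,dy$, so (S1) gives $b_j\le T-a_j$.

Let $E_j=\{y:m(\sigma(y))\le a_j\}$. By (S3), $f_{a_j}\ge b_j$ on $E_j$. The nonnegative function $\min\{f_{a_j},b_j\}-\min\{f_{a_j},b_{j-1}\}$ therefore equals $w_ja_j/h$ on $E_j$. Integrating, and then using Step 3 with $a_j<a_{j-1}$, we obtain

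$$\frac{w_j|E_j|}{h}\le\frac{K(a_j,b_j)-K(a_j,b_{j-1})}{a_j}\le\frac{K(a_j,b_j)}{a_j}-\frac{K(a_{j-1},b_{j-1})}{a_{j-1}} .$$

Since $K(a_0,b_0)=0$, summing over $j$ yields

$$\int_{\mathbb R} u\,\Psi_k(m)\,dt=\sum_jw_j|E_j|\le h\,\frac{K(a_{k-1},b_{k-1})}{a_{k-1}}\le h\Gamma .$$

Restricting the integral to $[0,H]$ and letting $k\to\infty$ completes the proof. ∎

## S2. Optimal strategies and their timescale

### Proof of Theorem 1

*Upper bound.* Given a strategy, let $u=\mathbf 1_{\{n\le\theta\}}$ on $[0,H]$, and extend $u$ by $1$ outside this interval. We have $N_{\rm off}\ge uN_{\rm off}$, and $G=\ell=0$ at calm times. Insert (1) and exchange the order of integration to get

$$\begin{aligned}\int_0^H(G-\kappa N_{\rm off})\,dt&\le\int_0^Hu\,\big[G(n)-\kappa(n_0-n)-\kappa\ell(n)m\big]dt+\tfrac12\kappa\lambda_0T^2\\&\le\int_0^Hu\,\Phi(m)\,dt+\tfrac12\kappa\lambda_0T^2 .\end{aligned} \tag{S4}$$

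The constant accounts for windows that extend beyond $H$. The Lemma now gives $W\le h$.

*Attainment.* The train in the theorem is feasible because $\theta<n_0$ and $\ell\ge0$. During surges, (1) is positive. During gaps, $N_{\rm off}=0$ gives $n\ge n_0>\theta$.

The period is $L=T+d-c$. At time $s\in[0,d]$ into a surge, the next $T$ minutes contain

$$m(s)=(d-s)+(s+T-L)_+=\max\{d-s,c\}$$

minutes of surge. The prescribed level thus attains the maximum in (3). Both inequalities in (S4) become equalities up to bounded boundary terms. The payoff per period is $c\Phi(c)+\int_c^d\Phi=hL$. ∎

To see the shape of a surge, compare the maximizers in (3) at two values $m$ and $m'$. This gives

$$\kappa\,[\ell(n^*(m))-\ell(n^*(m'))]\,(m-m')\le0 .$$

For $\kappa>0$, the lost demand is therefore nondecreasing during a surge. For $\kappa=0$, the level $n^*$ is constant.

### Proof of Theorem 2

Take $\bar h=h$ in (9). Then $F\le0$, with equality at the maximizer $(c,d)$. The derivatives, one-sided in $c$, are

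$$\partial_dF=\Phi(d)-h,\qquad\partial_c^\pm F=h+c\,\Phi'_\pm(c).$$

First, $d<T$. Indeed, $c=d=T$ has value $\Phi(T)<h$, and $c<d=T$ would require $\Phi(T)\ge h$.

Since $d$ can be increased, $\Phi(d)\le h$. If $c=d$, then $F=d\Phi(d)-hT<0$, a contradiction. Hence $c<d$, and consequently $\Phi(d)=h$.

Since $c$ can be increased, $h+c\Phi'_+(c)\le0$, which forces $c>0$. Then $c$ can also be decreased, so $h+c\Phi'_-(c)\ge0$. Convexity gives $\Phi'_-(c)\le\Phi'_+(c)$, and we conclude that

$$\Phi(d)=h,\qquad\Phi'(c)=-h/c . \tag{S5}$$

On $[c,d]$, the slope of $\Phi$ is at least $-h/c$. Hence $\Phi(y)\le h+h(d-y)/c$ there, and

$$0=F(c,d)\le h\left[d+\frac{(d-c)^2}{2c}-T\right]=\frac{h}{2c}\big(d^2+g^2-T^2\big).$$

This proves (5), with equality if $\Phi$ is affine on $[c,d]$. For a flat fee, (3) is maximized at $n=\theta$ and $\Phi$ is affine. The bounds on $L$ follow.

Finally, $h>0$ exactly when $\Phi(0)>0$, that is, when $\kappa<\kappa^*$. At $\kappa=\kappa^*>0$ and $m=T$, every bracket in (3) is negative. For $G(n)\le0$ this follows from $n<n_0$. For $G(n)>0$ it follows from $\ell(n)>0$ and the definition of $\kappa^*$. By compactness and continuity, $\Phi(T)<0<h$ for all $\kappa$ slightly below $\kappa^*$. ∎

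### Proof of the lower bound (6)

Put $L=T/\sqrt{\rho^2+(1-\rho)^2}$, $d=\rho L$ and $c=T-(1-\rho)L$. Then $0<c<d<T$ and $c^2+d^2=2cT$.

For the auxiliary function $\Phi(m)=c+d-m$ and $\bar h=c$, expression (9) becomes

$$F(c',d')=-\tfrac12(c'-c)^2-\tfrac12(d'-d)^2 .$$

The value (4) of this function is therefore $c$. For any schedule with surge fraction $\rho$, the Lemma gives

$$\liminf_{H\to\infty}\frac1H\int_0^Hu\,m\,dt\ge(c+d)\rho-c=T\Big[\sqrt{\rho^2+(1-\rho)^2}-(1-\rho)\Big].$$

Equality holds for the train with parameters $(c,d)$. Multiplying (1) by $u$ and averaging yields (6). ∎

Adding the last inequality for $u$ and for $1-u$, and minimizing over $\rho$, gives $(\sqrt2-1)T$. This is the continuum form of the constant in [7].

## S3. Uniqueness of the optimal rhythm

We prove Theorem 3. A convex nonincreasing function takes a value $h>\Phi(T)$ at most once, so (S5) determines $d$. It also determines $c$ if $-m\Phi'(m)$ is strictly increasing. This proves the stated criterion for a unique maximizer.

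All limits below are taken along the given sequence $H\to\infty$, and we use the notation of S1.

*Step 1: the distribution of $m$.* Replace $\Phi$ on $[d,T]$ by its chord, and call the result $\tilde\Phi\ge\Phi$. Its slopes are bounded above by a negative constant.

The value $h$ and the unique maximizer of (4) are unchanged. Indeed, $\tilde\Phi<h$ on $(d,T]$, so the corresponding function $\tilde F$ in (9) is negative whenever $d'>d$:

- If $c'\le d$, then $\tilde F(c',d')<F(c',d)\le0$.
- If $c'>d$, then $\tilde F(c',d')<h(c'-T)\le0$.

By (S4) and the Lemma, $H^{-1}\int_0^Hu\,\tilde\Phi(m)\,dt\to h$.

For any Lipschitz function $\varphi$, the function $\tilde\Phi+\varepsilon\varphi$ is nonincreasing when $|\varepsilon|$ is small. Since the maximum in (4) is over a compact set and the maximizer is unique, its value for this function is

$$h+\frac\varepsilon L\int_0^d\varphi(\max\{c,y\})\,dy+o(\varepsilon).$$

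Applying the Lemma with both signs of $\varepsilon$ and letting $\varepsilon\to0$ gives

$$\frac1H\int_0^Hu\,\varphi(m)\,dt\to\frac1L\int_0^d\varphi(\max\{c,y\})\,dy .$$

In particular, the total surge time $Y=X(H)$ satisfies $Y/H\to d/L$ and $\Gamma/Y\to g/d$.

Let $y$ be uniformly distributed on $[0,Y]$, and write $m$ for $m(\sigma(y))$. We have shown that

$$\mathbb P(m\le a)\to\min\{a/d,1\}\quad(a>c),\qquad \mathbb Ef_a\le ag/d+o(1)\quad(a\ge0). \tag{S6}$$

By (S2), we also have $\mathbb E(f_{a+\varepsilon}-f_a)\le\varepsilon g/d+o(1)$. Shifting $y$ by a constant changes its law by $o(1)$ in total variation, so statements that hold in probability also hold at any fixed shift.

*Step 2: every $d$ minutes of surge contain $g$ minutes of calm.* Take $a=c+\varepsilon<d$. By (S3), the variable $f_a-(g-\varepsilon)\mathbf 1_{\{m\le a\}}$ is nonnegative. By (S6), its mean is at most $\varepsilon+o(1)$. Letting $\varepsilon\to0$ shows that

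$$\operatorname{dist}(f_c,\{0,g\})\to0\quad\text{in probability}. \tag{S7}$$

Next take $a=d+\varepsilon<T$. With probability tending to one, $f_a\ge T-a$. Markov's inequality for $f_a-f_d$, with $\varepsilon$ arbitrarily small, then gives $\mathbb P\big(f_d\ge(T-d)/2\big)\to1$.

Cover $[y,y+d]$ by $\lceil d/c\rceil$ subintervals of length $c$ at fixed offsets. With probability tending to one, one of them carries an amount of calm time bounded away from zero. By (S7), this amount is $g+o(1)$. Thus $f_d\ge g-o(1)$ in probability. Since $\mathbb Ef_d\le g+o(1)$, it follows that

$$f_d\to g\quad\text{in probability}. \tag{S8}$$

*Step 3: the calm time comes in one piece.* Put $b=g/2$. Equations (S6)–(S8) give

$$K(d,b)/Y\to b,\qquad K(c,b)/Y\le bc/d+o(1).$$

Choose an integer $k$ with $a=d/k<c$. Concavity of $K$ in its first argument yields

$$\mathbb E\min\{f_a,b\}\le\frac{K(a,b)}Y\le\frac{(d-a)K(c,b)-(c-a)K(d,b)}{(d-c)\,Y}\le\frac bk+o(1).$$

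The sum $\sum_{j=0}^{k-1}\min\{f_a(y+ja),b\}$ therefore has mean at most $b+o(1)$. It is also at least $\min\{f_d(y),b\}$, so it tends to $b$ in probability.

Without truncation, the same $k$ increments sum to $f_d\to2b$. With probability tending to one, one increment must therefore exceed $b$ and the others must sum to $o(1)$. That increment is then $g+o(1)$.

*Step 4: return to real time.* Apply Step 3 at all shifts $y+ia$ with $0\le i<kJ$. With probability tending to one, every $k$-th of the $kJ$ consecutive increments is $g+o(1)$ and all others are $o(1)$.

For such $y$, the interval $[\sigma(y),\sigma(y+Jd))$ has length $JL+o(1)$. Its surge times differ from a shifted train by a set of measure at most $2Ja+o(1)$. This is less than $\delta$ if $k$ is chosen large enough.

Averaging over $y$ modulo $Jd$ produces $(1-o(1))\,Y/(Jd)$ disjoint intervals of this kind. Their total length is $(1-o(1))\,YL/d=(1-o(1))\,H$. ∎

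## S4. Offline budgets and fluctuations

### Proof of Theorem 4(a)

Under the budget, adding $\kappa(\tau\lambda-N_{\rm off})$ cannot reduce the long-run average of $G$. Moreover,

$$G+\kappa(\tau\lambda-N_{\rm off})=(G-\kappa\tau\ell)-\kappa N_{\rm off}+\kappa\tau\lambda_0 .$$

The proof of Theorem 1 applies with $G-\kappa\tau\ell$ in place of $G$. This replaces $\Phi(m)$ by $\Phi(m+\tau)$ and proves the upper bound (7).

For the converse, let $\mathcal C$ be the closed convex hull of the pairs $(\langle G\rangle,\langle\tau\lambda-N_{\rm off}\rangle)$ of periodic strategies that keep everyone online at calm times. This set is compact.

Every point of $\mathcal C$ is the long-run average of some strategy. To realize it, run suitable periodic strategies in turn, on stretches whose lengths tend to infinity but are small compared with the elapsed time. Each switch changes the totals by a bounded amount.

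The set $\mathcal C$ contains the strictly feasible point $(0,\tau\lambda_0)$. Lagrange duality therefore gives

$$\max\{v:(v,w)\in\mathcal C,\ w\ge0\}=\inf_{\kappa\ge0}\ \max_{(v,w)\in\mathcal C}(v+\kappa w).$$

By Theorem 1, the right side equals (7). ∎

### Proof of Theorem 4(b)

*Mean field.* For random round trips, the integral in (1) becomes $\int_0^\infty\mathbb P(t_s>r)\,\ell(n(t-r))\,dr$. Put $m_r(t)=\int_t^{t+r}u(s)\,ds$. Then (S4) holds with $m$ replaced by $\mathbb E\,m_{t_s}$, with a bounded boundary term. Convexity gives

$$\Phi(\mathbb E\,m_{t_s})\le\mathbb E\,\Phi(m_{t_s}).$$

Applying the Lemma for each value of $t_s$ proves that $W\le\mathbb E\,h[t_s]$.

The Lemma and the train construction also show that $h[r]$ is the largest possible long-run average of $u\,\Phi(m_r)$. Since $m_r$ is nondecreasing in $r$, the function $h[r]$ is nonincreasing, as used in Methods.

*Finite fleet.* Start with no busy drivers. Rides begin with conditional intensity $\lambda(n(s-))$ and receive independent durations. For fixed $t$, the number of busy drivers is

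$$B(t)=\int_0^t\mathbb P(t_s>t-s)\,\lambda(n(s))\,ds+M(t).$$

Here $M(t)$ is the terminal value of the compensated count of those rides that are still in progress at time $t$. It has mean zero, and its variance is the expectation of the displayed integral, which is at most $\lambda_0T$. Thus

$$\mathbb E\,M(t)_+=\tfrac12\,\mathbb E|M(t)|\le\tfrac12\sqrt{\lambda_0T}.$$

Once $t$ exceeds the longest round trip, $N_{\rm off}(t)$ equals its mean-field expression minus $M(t)$. The preceding argument therefore holds on every sample path, with the additional term $\kappa\int_0^HM(t)_+\,dt$. Taking expectations gives (8).

One may also require that no ride starts when $n=0$. The corresponding bracket in (3) is then nonpositive. The bound is unaffected, because the Lemma controls $\max\{\Phi,h\}$ and $h\ge0$. ∎

The same argument applies with $G-\kappa\tau\ell$ in place of $G$, which gives the budget bounds in the table. For the finite fleet, the budget needs to hold only in expectation.

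### Proof of Theorem 4(c)

Scaling multiplies $\Phi$ and $h$ by $k$, so (8) gives the upper bound $kh+O(\sqrt k)$.

For the lower bound, follow the optimal train $n(t)$. During its surges, keep $\max\{1,\lfloor kn(t)\rfloor\}$ drivers idle and online whenever that many are present. At all other times, keep everyone online.

The number of busy drivers is at most the number of potential requests in the preceding $T$ minutes. This number is Poisson with mean $k\lambda_0T<k(N-\theta)$. With probability $1-o(1)$, uniformly in $t$, more than $k\theta$ drivers are therefore present. On this event, the prescribed level is available and no unplanned surge occurs.

By uniform continuity of $p$ and $\lambda$ on $[0,\theta]$, the expected booking and revenue rates equal $k$ times their mean-field values, up to $o(k)$. The expected number of busy drivers is the integral of the expected booking rate over one round trip. The same estimate therefore holds for the expected number of offline drivers, and the expected payoff is $kh+o(k)$. ∎
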